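# Global Convergence of Natural Policy Gradient with Complex Stepsizes for Zero-Sum Linear Quadratic Games that Have a Stabilizing Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a single-loop, projection-free natural policy gradient algorithm for discrete-time, infinite-horizon zero-sum linear quadratic games with arbitrary symmetric weights and i.i.d. multiplicative noise. It uses complex gains, complex stepsizes and a vanishing imaginary penalty. The only assumption on the game is that it has a stabilizing Nash equilibrium. From every jointly stabilizing pair of policies, and for all sufficiently small stepsizes, the real parts of the iterates remain stabilizing and converge linearly to a Nash equilibrium. A quasi-Newton variant reaches accuracy $\varepsilon$ in $O(\log^2(\kappa/\varepsilon))$ policy evaluations, where $\kappa$ is a condition number. In contrast, real descent–ascent flows fail from an open set of stabilizing pairs in a scalar game, for every choice of learning rates.

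## 1. Introduction

In a zero-sum linear quadratic (LQ) game, two players drive one linear system, and one minimizes a quadratic cost that the other maximizes. These games underlie robust control and are a benchmark for multi-agent reinforcement learning. With one player, policy gradient converges from every stabilizing gain [FGKM18], and this extends to indefinite costs [BM20]. We ask whether games admit a guarantee of the same strength.

The known results restrict the game, the initial policy, or both.

- The nested method of [ZYB19] uses a projection and a definiteness condition at the equilibrium.
- The methods of [ZHB19] need an initial controller that already meets an $\mathcal H_\infty$ bound. Sample-based finite-horizon versions appear in [ZZHB21, WBFH25].
- The single-loop method of [Lee26] allows unstable initial gains, but assumes positive definite state and control weights and a positive semidefinite value matrix.
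- For multiplicative noise, existence results and nested iterations are available under further structural conditions [AD20, Wan25].
- For general-sum games, [TGH+26] studies local convergence and the preservation of stability.

Bu, Ratliff and Mesbahi [BRM19] posed the problem more generally. Their players stabilize the system only jointly, the value matrix may be indefinite, and the standing assumption is that a stabilizing equilibrium exists and satisfies a strict curvature condition. Their leader–follower algorithms require an initial leader policy for which the follower's Riccati equation is solvable, and they note that finding one is nontrivial. In §3.3 we show that this requirement is also insufficient for their convergence estimate. Thus the problem in their generality has, to our knowledge, remained open.

**Contributions.** We solve this problem and also remove the curvature condition.

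1. If a stabilizing Nash equilibrium exists, natural policy gradient with small complex stepsizes and an imaginary penalty finds one, at a linear rate, from every stabilizing pair (Theorem 5.2). All iterates are stabilizing. The equilibrium may be degenerate and non-unique. The rate depends polynomially on a condition number $\kappa$ and not otherwise on the dimensions.
2. Under the same assumptions, a quasi-Newton variant needs $O(\log^2(\kappa/\varepsilon))$ policy evaluations. For nondegenerate equilibria, including those of [BRM19], it needs $O(\log^2\kappa+\log\log(1/\varepsilon))$ (Theorem 6.1).
3. No choice of nonnegative learning rates gives such a guarantee for real gradient or natural gradient descent–ascent flows (Proposition 3.3).
4. With unknown dynamics and finite fourth moments, $O(\varepsilon^{-2})$ sampled real transitions suffice. The method also finds open-loop equilibria of well-posed general-sum games on stable deterministic plants (§7).

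The idea is to penalize deviations from the initial policy with an imaginary weight $iy$. As a function of the input sequence, the cost has a self-adjoint Hessian $T$, so $T+iy$ is invertible for every $y>0$. This produces a path of stabilizing feedback gains from the initial policy to an equilibrium, and the algorithms follow it.

Several ingredients have precedents. The link between invertibility of $T$ and stabilizing Riccati solutions is classical for deterministic systems [IOW99]. Imaginary shifts are used to regularize self-adjoint linear equations [Ram07], and complex homotopies to solve polynomial systems [MS87]. Our two stepsizes factor the extragradient polynomial [Kor76]; see [LAVD22, SA25] for complex momentum and negative stepsizes in games. What we add is that the path consists of uniformly stabilizing static gains, and that policy updates can follow it all the way to a possibly singular endpoint.

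## 2. Notation and Background

We write $\|\cdot\|$ for the operator norm, $^\top$ for transposition without conjugation, $^*$ for the conjugate transpose and $^\dagger$ for the pseudoinverse. Real and imaginary parts are taken entrywise.

Consider the system
$$x_{t+1}=G_tz_t,\qquad z_t=(x_t,u_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
where the $G_t$ are i.i.d. real matrices with finite second moments. Factoring the second moment matrix of $G_t$ gives constant real matrices $\Gamma_1,\dots,\Gamma_r$ with
$$\Phi(X):=\mathbb E[G_t^\top XG_t]=\sum_{l=1}^r\Gamma_l^\top X\Gamma_l .$$
Put $g=\|\Phi(I)\|$. By Cauchy–Schwarz, $\|\Phi(X)\|\le g\|X\|$.

We allow complex states and gains. For $F\in\mathbb C^{m\times n}$, put
$$\Pi_F=\begin{pmatrix}I\\F\end{pmatrix},\qquad \mathcal L_F(X)=\Pi_F^\top\Phi(X)\Pi_F .$$
The gain $F$ is *stabilizing* if, under $u_t=Fx_t$, the energy $x_0^*W_Fx_0:=\mathbb E\sum_t|z_t|^2$ is finite for all $x_0$. We then put $w(F)=\|W_F\|$, so that $w(F)\ge\|\Pi_F\|^2\ge1$. For constant $G_t$, this is Schur stability of the closed loop.

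**Lemma 2.1.** *Let $F$ be stabilizing and $w=w(F)$.*

*(a) The equation $X=N+\mathcal L_F(X)$ has the unique solution $X=\sum_t\mathcal L_F^t(N)$, and $\|X\|\le w\|N\|$.*

*(b) If $\|\tilde F-F\|\le 1/(6\sqrt w(1+gw))$, then $\tilde F$ is stabilizing and $w(\tilde F)\le2w$.*

*Proof.* For two closed-loop trajectories driven by the same noise, $\xi_0^\top\mathcal L_F^t(N)x_0=\mathbb E\,\xi_t^\top Nx_t$. Cauchy–Schwarz gives convergence and the bound in (a). Uniqueness follows from $\mathcal L_F^t\to0$.

For (b), let $W=W_F$. Since $W=\Pi_F^*(I+\Phi(W))\Pi_F$, we have
$$\Pi_F^*(\tfrac12I+\Phi(W))\Pi_F\preceq W-\tfrac12I .$$
Replacing $F$ by $\tilde F$ changes the left side by at most $3\sqrt w(1+gw)\|\tilde F-F\|\le\frac12$ in norm. Hence $\Pi_{\tilde F}^*(\frac12I+\Phi(W))\Pi_{\tilde F}\preceq W$. Iterating this inequality gives $W_{\tilde F}\preceq2W$. ∎

## 3. Zero-Sum LQ Games and Their Equilibria

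### 3.1 The Game and a Comparison Lemma

The input is split as $u=(u_1,u_2)$, with $u_1=Kx$ and $u_2=Lx$. The joint gain $F$ stacks $K$ over $L$. The stage cost is $z^\top Mz$, where $M$ is any real symmetric matrix. For stabilizing $F$, define
$$X_F=\Pi_F^\top(M+\Phi(X_F))\Pi_F,\qquad H_F=M+\Phi(X_F),\qquad E(F)=[\,0\ \ I\,]H_F\Pi_F. \tag{1}$$
We write $H^{uu}$ for the input block of $H$, and $H^{11},H^{22}$ for the diagonal blocks of $H^{uu}$ that belong to the two players.

Fix $\Sigma\succ0$. Player 1 minimizes $f(K,L)=\operatorname{Tr}(X_F\Sigma)$ and player 2 maximizes it. A real stabilizing pair $(K_*,L_*)$ is a *stabilizing Nash equilibrium* if
$$f(K_*,L)\le f(K_*,L_*)\le f(K,L_*)$$
for all real $K,L$ such that $(K_*,L)$ and $(K,L_*)$ are stabilizing.

The setting of [BRM19] is $G_t=[A,-B_1,-B_2]$ and $M=\operatorname{diag}(Q,R_1,-R_2)$. There the two blocks of $E(F)$ are the players' natural gradients,
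$$E_1=R_1K-B_1^\top X_FA_{K,L},\qquad E_2=-R_2L-B_2^\top X_FA_{K,L},$$
where $A_{K,L}=A-B_1K-B_2L$.

The standard cost difference identity also holds for complex gains and complex symmetric $M$.

**Lemma 3.1 (Comparison Lemma).** *If $F$ and $\tilde F=F+D$ are stabilizing, then*
$$X_{\tilde F}-X_F=\sum_t\mathcal L_{\tilde F}^t\big(D^\top E(F)+E(F)^\top D+D^\top H_F^{uu}D\big).$$

*Proof.* Let $N$ be the matrix in parentheses. Expanding gives $\Pi_{\tilde F}^\top H_F\Pi_{\tilde F}=X_F+N$. Subtract this from $\Pi_{\tilde F}^\top H_{\tilde F}\Pi_{\tilde F}=X_{\tilde F}$ and apply Lemma 2.1(a). ∎

Call a gain *stationary* if it is real and stabilizing and satisfies $E(F)=0$.

**Proposition 3.2.**

*(a) A gain $F$ is a stabilizing Nash equilibrium if and only if it is stationary and $H_F^{11}\succeq0\succeq H_F^{22}$.*

*(b) Let $F_*$ be stationary. Every real stabilizing $F$ with $H_{F_*}^{uu}(F-F_*)=0$ is stationary and has $H_F=H_{F_*}$. In particular, it is a Nash equilibrium if $F_*$ is.*

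*Proof.* For real gains, Lemma 3.1 gives
$$f(F+D)-f(F)=\operatorname{Tr}\big[(2D^\top E(F)+D^\top H_F^{uu}D)\,Y_{F+D}\big].$$
Here $Y_F=\sum_t\mathbb E\,x_tx_t^\top\succeq\Sigma$ is computed with initial second moment $\Sigma$, and is continuous in $F$. The stabilizing set is open, so at an equilibrium the first-order conditions give $E(F)Y_F=0$. Small rank-one unilateral deviations then give the two sign conditions. The converse follows from the same formula.

For (b), Lemma 3.1 gives $X_F=X_{F_*}$. Hence $H_F=H_{F_*}$ and $E(F)=H_{F_*}^{uu}(F-F_*)=0$. ∎

### 3.2 The Standing Assumption

**Assumption 1.** A stationary gain $F_*$ exists.

This holds whenever the game has a stabilizing Nash equilibrium. Write $X_*$ and $H_*$ for the matrices (1) at $F_*$, and put $R_*=H_*^{uu}$. We call $F_*$ *nondegenerate* if $R_*$ is invertible. The curvature conditions of [BRM19] imply nondegeneracy, which we do not assume.

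Assumption 1 allows games that neither player can stabilize alone. An example is $A=2I_2$, $B_1=e_1$, $B_2=e_2$, $Q=0$, $R_1=R_2=1$, where $X_*=\operatorname{diag}(3,-3)$.

Fix an arbitrary real stabilizing initial gain $F_0$, and a number
$$\kappa\ \ge\ \max\{2,\ \|M\|,\ g,\ w(F_0),\ w(F_*),\ \|R_*^\dagger\|\}.$$
We write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute constant $c$. For instance, $\|X_*\|,\|R_*\|\lesssim1$ by Lemma 2.1.

### 3.3 Failure of Descent–Ascent

Consider the scalar game with $A=0$, $B_1=1$, $B_2=2$, $Q=\frac18$ and $R_1=R_2=\Sigma=1$. The pair $(0,0)$ is a Nash equilibrium with $X_*=\frac18$, $H_*^{11}=\frac98$ and $H_*^{22}=-\frac12$. The usual definiteness assumptions therefore hold.

**Proposition 3.3.** *This game has a nonempty open set $\Omega$ of stabilizing pairs with the following property. For any locally bounded measurable rates $\alpha,\beta\ge0$, no solution of*
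$$\dot K=-\alpha(t)E_1,\qquad \dot L=\beta(t)E_2$$
*that starts in $\Omega$ converges to a stabilizing Nash equilibrium.*

The gradients here are positive multiples of $E_1$ and $E_2$. The proposition thus covers gradient and natural gradient flows, with any timescale separation and any order of turns.

*Proof.* Put $a=-K-2L\in(-1,1)$. Then
$$X=\frac{\frac18+K^2-L^2}{1-a^2},\qquad E_1=K-Xa,\qquad E_2=-L-2Xa,\qquad \partial_LX=\frac{2E_2}{1-a^2}.$$
If $L>1$, then $K<1-2L<-L$, so $X>\frac18$.

Let $\Omega$ be the set of stabilizing pairs with $L>1$ and $E_1>0$. It is nonempty because $E_1\to+\infty$ as $a\downarrow-1$ with $L$ fixed. On $\Omega$ we have $Xa<K<0$. Consequently
$$a<0,\qquad E_2>-L-2K>1,\qquad \partial_LE_1=2X-a\,\partial_LX>0.$$
Inside $\Omega$, therefore, $\dot L\ge0$ and $\dot E_1\ge-\alpha(\partial_KE_1)E_1$. By Grönwall's inequality, the solution stays in $\Omega$ as long as it is stabilizing. Since $E_2>1$ there, it cannot converge to a stationary gain. ∎

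**Remark 3.4.** For $L_0>1$, the cost tends to $+\infty$ at both ends of the stabilizing interval of $K$. Its minimum is a stabilizing solution $X>\frac18$ of the follower's Riccati equation. So $L_0$ meets the initialization condition of [BRM19, Algorithm 1], while the leader's value at $L_0$ exceeds its equilibrium value. The bound $X_j\preceq X_*$ used in [BRM19, §5] then fails, and the convergence estimate stated there has a negative right side. Moreover, $E_2=-L-2K>1$ at the follower's best response, so every positive leader step moves away from the equilibrium.

## 4. The Oracle Model and a Complex Path of Policies

For $\lambda\in\mathbb C$, define the penalized stage cost
$$z^\top M_\lambda z=z^\top Mz+\lambda\,v^\top v,\qquad v=u-F_0x.$$
Let $X_{F,\lambda}$, $H_{F,\lambda}$ and $E_\lambda(F)$ be given by (1) with $M_\lambda$ in place of $M$. Given a stabilizing $F$ and $y\ge0$, the *natural gradient oracle* returns $E_{iy}(F)$. The *quasi-Newton oracle* returns $(H_{F,iy}^{uu})^{-1}E_{iy}(F)$. Each call requires one policy evaluation.

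### 4.1 Motivation

A complex trajectory $z=z'+iz''$ is a pair of real trajectories driven by the same noise. The imaginary part of its penalized cost is
$$2z'^\top Mz''+y\,(|v'|^2-|v''|^2).$$
For $y>0$ and every $M$, the sum of these terms is strongly convex in the input sequence $v'$ and strongly concave in $v''$. This explains why no definiteness of $M$ is needed. In §7.1 we implement the natural gradient oracle from transitions of a single real system.

### 4.2 Construction of the Path

It is convenient to replace the noise by a tree. Its nodes are the finite words $\omega$ in the letters $1,\dots,r$, and its root is $\emptyset$. Given a gain $F$, a state $x$ and inputs $v=(v_\omega)$, set
$$x_\emptyset=x,\qquad z_\omega=(x_\omega,\,Fx_\omega+v_\omega),\qquad x_{\omega l}=\Gamma_lz_\omega .$$
Write the result as $z=\mathcal O_Fx+\mathcal G_Fv$. When $v=0$, summing a bilinear or Hermitian form of $z_\omega$ over words of length $t$ gives its expectation at time $t$. In particular, $\|\mathcal O_F\|^2=w(F)$ in the $\ell^2$ norm.

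For stabilizing $F$ with $w=w(F)$, we also have
$$\|\mathcal G_F\|\le1+2\sqrt g\,w^{3/2}. \tag{2}$$
Indeed, $\Pi_F^*\Phi(W_F)\Pi_F\preceq(1-1/w)W_F$. Hence the response to $v_\omega$, at $t\ge1$ levels below $\omega$, has squared norm at most $gw(1-1/w)^{t-1}|v_\omega|^2$. For fixed $t$, these responses have disjoint supports for different $\omega$. Summing the resulting operator norms over $t$, and adding $1$ for $t=0$, gives (2).

Put $\mathcal O=\mathcal O_{F_0}$ and $\mathcal G=\mathcal G_{F_0}$, and let matrices act node by node. The total cost of $z=\mathcal Ox+\mathcal Gv$ is
$$J_\lambda(x,v)=x^\top\mathcal O^\top M\mathcal Ox+2v^\top bx+v^\top(T+\lambda)v,$$
where $T=\mathcal G^\top M\mathcal G$ and $b=\mathcal G^\top M\mathcal O$. The operator $T$ is real, bounded and self-adjoint.

The next lemma does not use Assumption 1.

**Lemma 4.1.** *Suppose that $T+\lambda$ is invertible. Put $V(\lambda)=-(T+\lambda)^{-1}b$ and $F(\lambda)=F_0+V(\lambda)_\emptyset$, where the subscript selects the root block. Then $F(\lambda)$ is stabilizing, its closed-loop trajectory is $\mathcal Ox+\mathcal GV(\lambda)x$, and $E_\lambda(F(\lambda))=0$. Its value matrix is*
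$$X(\lambda)=\mathcal O^\top M\mathcal O-b^\top(T+\lambda)^{-1}b. \tag{3}$$

*Proof.* Write $V=V(\lambda)$ and define $X$ by (3). The unique critical point of $J_\lambda(x,\cdot)$ is $v=Vx$, and the critical value is $x^\top Xx$. If $v^l$ is the restriction of $v$ to the subtree rooted at $l$, then
$$J_\lambda(x,v)=z_\emptyset^\top M_\lambda z_\emptyset+\sum_lJ_\lambda(\Gamma_lz_\emptyset,v^l).$$
Criticality in $v^l$ gives $v^l=V\Gamma_lz_\emptyset$. By induction, $v_\omega=V_\emptyset x_\omega$ at every node. The critical trajectory is thus the closed-loop trajectory of $F(\lambda)$. It is square summable, so $F(\lambda)$ is stabilizing and has value matrix $X$.

At $(\xi,V\xi)$, the gradient of $J_\lambda$ in its first argument is $2X\xi$. Criticality in $v_\emptyset$ therefore reads $[0\ I](M_\lambda+\Phi(X))z_\emptyset=0$, which says that $E_\lambda(F(\lambda))x=0$. ∎

Write $H(\lambda)=M_\lambda+\Phi(X(\lambda))$ and $R(\lambda)=H(\lambda)^{uu}$. The following factorization controls the path as $\lambda\to0$.

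**Lemma 4.2.** *Under Assumption 1, there is a real operator $V_*$ with $\|V_*\|\lesssim1$ such that, for $\operatorname{Im}\lambda>0$,*
$$V(\lambda)=T(T+\lambda)^{-1}V_*,\qquad X(\lambda)=X_*+\lambda V_*^\top T(T+\lambda)^{-1}V_*. \tag{4}$$
*Moreover, every nonzero point $t$ of the spectrum of $T$ satisfies $1/|t|\lesssim1$.*

*Proof.* Put $e_\omega=u_\omega-F_*x_\omega$. Since $E(F_*)=0$, completing the square gives
$$z_\omega^\top Mz_\omega=x_\omega^\top X_*x_\omega-\sum_lx_{\omega l}^\top X_*x_{\omega l}+e_\omega^\top R_*e_\omega .$$
Summing over the tree yields $J_0(x,v)=x^\top X_*x+e^\top R_*e$.

The same trajectory equals both $\mathcal Ox+\mathcal Gv$ and $\mathcal O_{F_*}x+\mathcal G_{F_*}e$. Hence $e=S(v-V_*x)$, where
$$S=[-F_*\ \ I]\,\mathcal G,\qquad S^{-1}=[-F_0\ \ I]\,\mathcal G_{F_*},\qquad V_*=[-F_0\ \ I]\,\mathcal O_{F_*}.$$
All three operators have norm $\lesssim1$, by (2) and $\|\mathcal O_{F_*}\|^2=w(F_*)$. Comparing coefficients in $J_0$ gives
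$$T=S^\top R_*S,\qquad b=-TV_*,\qquad \mathcal O^\top M\mathcal O=X_*+V_*^\top TV_*, \tag{5}$$
and (4) follows.

The operator $N=S^{-1}R_*^\dagger S^{-\top}$ satisfies $TNT=T$. Multiply this identity on both sides by the spectral projection of $T$ for $[-|t|,|t|]$ and take norms. We obtain $|t|\le\|N\|\,|t|^2$, and $\|N\|\lesssim1$. ∎

For $y>0$, put
$$\tau=\frac y{1+y},\qquad \hat R=\frac{R(iy)}{1+y}.$$
Let $\mathcal P$ be the orthogonal projection onto $(\ker T)^\perp$. Define the real gain $F(0)=F_0+(\mathcal PV_*)_\emptyset$, and set $H(0)=H_*$ and $R(0)=R_*$.

**Lemma 4.3.** *Under Assumption 1, the following hold.*

*(a) The map $F(\lambda)$ is holomorphic for $\operatorname{Im}\lambda>0$. If $\lambda=ie^s$ with $|\operatorname{Im}s|\le1$, then*
$$w(F(\lambda))\lesssim1,\qquad \|F(\lambda)-F_0\|\lesssim\frac1{|\lambda|},$$
$$\|F(\lambda)-F(0)\|\lesssim|\lambda|,\qquad \Big\|\lambda\frac{dF}{d\lambda}\Big\|\lesssim\frac{|\lambda|}{1+|\lambda|}.$$

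*(b) For $y>0$, we have $\operatorname{Im}\hat R\succeq\tau I$, $\|\hat R-R_*\|\lesssim\tau$ and $\|\hat R\|\lesssim1$.*

*(c) For $y>0$, the gain $\operatorname{Re}F(iy)$ is stabilizing and $w(\operatorname{Re}F(iy))\lesssim1$.*

*(d) The gain $F(0)$ is stationary, $w(F(0))\lesssim1$, and $R_*(F(0)-F_*)=0$.*

*Proof.* (a) Holomorphy is that of the resolvent. For real $t$ and $\lambda$ in the stated sector, $|t+\lambda|\ge\frac12\max(|t|,|\lambda|)$. The spectral theorem gives $\|V(\lambda)\|\le2\|V_*\|$ and $\|V(\lambda)\|\le2\|b\|/|\lambda|$. With Lemma 4.1, these prove the first two bounds.

For the other two, use
$$V(\lambda)-\mathcal PV_*=-\lambda(T+\lambda)^{-1}\mathcal PV_*,\qquad \lambda\frac{dV}{d\lambda}=-\lambda T(T+\lambda)^{-2}V_* .$$
Both spectral multipliers vanish at $t=0$. At $t\neq0$ their moduli are at most $2|\lambda|/|t|$ and $4\min(1,|\lambda|/|t|)$, respectively. Now apply the spectral gap in Lemma 4.2.

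(b) By (3), $\operatorname{Im}X(iy)=y\,b^\top(T^2+y^2)^{-1}b\succeq0$. By (4), $\|X(iy)-X_*\|\lesssim y$. The claims follow from
$$R(iy)=R_*+iyI+\Phi(X(iy)-X_*)^{uu}.$$

(c) Let $F=F(iy)$ and $\tilde F=\operatorname{Re}F$. The matrix
$$U=V(iy)^*V(iy)=V_*^\top T^2(T^2+y^2)^{-1}V_*$$
is real and positive semidefinite, with $\|U\|\le\|V_*\|^2$. Since $x^*Ux$ is the energy of $v$ under $F$,
$$U=(F-F_0)^*(F-F_0)+\Pi_F^*\Phi(U)\Pi_F .$$
For real $N\succeq0$, we have $\operatorname{Re}(Z^*NZ)\succeq(\operatorname{Re}Z)^\top N\operatorname{Re}Z$. Taking real parts therefore gives
$$U\succeq(\tilde F-F_0)^\top(\tilde F-F_0)+\mathcal L_{\tilde F}(U).$$
Iterating shows that the trajectory of $\tilde F$ satisfies $\|v\|^2\le x^*Ux$. As $z=\mathcal Ox+\mathcal Gv$, the claim follows.

(d) By (a) and Lemma 2.1(b), $F(0)$ is stabilizing and $w(F(0))\lesssim1$. Letting $y\downarrow0$ in $[0\ I]H(iy)\Pi_{F(iy)}=0$ gives $R_*(F(0)-F_*)=0$. Now apply Proposition 3.2(b). ∎

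We next expand the oracle around the path. The remainder is bounded by $\|D\|\,\|R(iy)D\|$, which is sharper than $\|D\|^2$ in nearly singular directions. This is what permits degenerate equilibria.

**Lemma 4.4.** *Under Assumption 1, there is an absolute constant $c$ with the following property. If $y\ge0$, $\|D\|\le\kappa^{-c}$ and $F=F(iy)+D$, then $F$ and $\operatorname{Re}F$ are stabilizing with $w(F),w(\operatorname{Re}F)\lesssim1$, and*
$$\|H_{F,iy}-H(iy)\|+\|E_{iy}(F)-R(iy)D\|\lesssim\|D\|\,\|R(iy)D\| .$$

*Proof.* Stability follows from Lemmas 4.3 and 2.1(b). Since $E_{iy}(F(iy))=0$, Lemma 3.1 gives
$$X_{F,iy}-X_{F(iy),iy}=\sum_t\mathcal L_F^t\big(D^\top R(iy)D\big).$$
Lemma 2.1(a) now bounds the first term. The second follows from
$$E_{iy}(F)=R(iy)D+[0\ I](H_{F,iy}-H(iy))\Pi_F. \qquad ∎$$

From now on, fix $C=\kappa^{O(1)}$ that is at least $\kappa$, $\|R_*\|$ and every implied constant in Lemmas 4.3 and 4.4. We also take $C$ large enough that Lemma 4.4 applies whenever $\|D\|\le1/C$.

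## 5. Algorithm: Natural Gradient with Complex Stepsizes

### 5.1 Algorithm

Let $\sigma_\pm=(i\pm\sqrt3)/2$. The algorithm has one parameter, $\eta\in(0,1)$.

> **Algorithm 1.** Start from a real stabilizing $F_0$. For $j=0,1,2,\dots$:
>
> 1. Set $y_j=\eta^{-5}(1-\eta^8)^j$.
> 2. Set $F_{j+1/2}=F_j+\dfrac{\eta\sigma_+}{1+y_j}\,E_{iy_j}(F_j)$.
> 3. Set $F_{j+1}=F_{j+1/2}+\dfrac{\eta\sigma_-}{1+y_j}\,E_{iy_j}(F_{j+1/2})$.

Each player updates its own rows of $F$ with its own rows of $E$. Both use the same rule, so no leader has to be chosen.

### 5.2 Convergence Analysis

On a linear problem, the two steps combine into
$$\psi(Z):=(I+\sigma_-Z)(I+\sigma_+Z)=I+iZ-Z^2 .$$
The following is the usual extragradient estimate.

**Lemma 5.1.** *Let $Z$ be complex symmetric, with $\|Z\|\le\frac12$ and $\operatorname{Im}Z\succeq\epsilon I$ for some $\epsilon\ge0$. Then, for every $x$,*
$$|\psi(Z)x|^2\le(1-\epsilon/2)|x|^2-\tfrac34|Zx|^2 .$$

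*Proof.* Put $\xi=x+iZx$, so that $\psi(Z)x=x+iZ\xi$. Expanding gives
$$|\psi(Z)x|^2=|x|^2-2\xi^*(\operatorname{Im}Z)\xi+|Z^2x|^2-|Zx|^2 .$$
Now use $|\xi|\ge|x|/2$ and $|Z^2x|\le|Zx|/2$. ∎

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $F_0$ be any real stabilizing gain, and let $0<\eta\le\kappa^{-c}$. Then:*

*(a) All iterates of Algorithm 1, and their real parts, are stabilizing with $w\le\kappa^c$.*

*(b) The iterates converge to a gain $F_\infty$, and*
$$\|\operatorname{Re}F_j-\operatorname{Re}F_\infty\|\le\|F_j-F_\infty\|\le\eta^{-11}y_j=\eta^{-16}(1-\eta^8)^j .$$

*(c) The gain $\operatorname{Re}F_\infty$ is stationary. If $F_*$ is a Nash equilibrium, so is $\operatorname{Re}F_\infty$. If $F_*$ is nondegenerate, then $F_\infty=F_*$.*

*The same conclusions hold if each oracle answer in iteration $j$ has an arbitrary error of norm at most $\eta^8y_j$.*

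*Proof.* Let $P$ be the orthogonal projection onto the range of $R_*$, and put
$$D_j=F_j-F(iy_j),\qquad d_j=\|D_j\|,\qquad p_j=\|PD_j\|,\qquad\theta=\eta^8 .$$
Within iteration $j$ we omit the index $j$ from $y,\tau,\hat R,D,d,p$. Every smallness condition on $\eta$ below has the form $\eta\le\kappa^{-O(1)}$. The first is $\eta\le1/(2C)$.

*Step 1: one iteration.* Suppose that $d\le\eta^4$, and put $q=\|\hat RD\|$. By Lemma 4.3(b), $q\le C(p+\tau d)$.

An oracle error, divided by $1+y$, has norm at most $\theta\tau$. By Lemma 4.4, the difference $\tilde D=F_{j+1/2}-F(iy)$ satisfies
$$\tilde D=(I+\eta\sigma_+\hat R)D+e',\qquad\|e'\|\lesssim dq+\theta\tau .$$
Thus $\|\tilde D\|\lesssim d+\theta\tau$ and $\|\hat R\tilde D\|\lesssim q+\theta\tau$. In particular, $\|\tilde D\|\le1/C$ for small $\eta$. Lemma 4.4 applies again, and the remainder in the second step is
$$\lesssim(d+\theta\tau)(q+\theta\tau)+\theta\tau\lesssim dq+\theta\tau .$$

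By the derivative bound in Lemma 4.3(a), the path moves by at most $2C\theta\tau$ between $y_j$ and $y_{j+1}$. Hence there is $C_1=\kappa^{O(1)}\ge1$, independent of $\eta$, such that
$$\|D_{j+1}-\psi(\eta\hat R)D\|\le\rho:=C_1\big(d(p+\tau d)+\theta\tau\big), \tag{6}$$
$$\|F_{j+1}-F_j\|\le C_1(p+\tau). \tag{7}$$

*Step 2: two contraction rates.* Put $\gamma=\eta^2/(4C^2)$. We have $\operatorname{Im}\hat R\succeq\tau I$, and $|R_*x|\ge|x|/C$ on the range of $P$. Lemma 5.1 therefore gives
$$\|\psi(\eta\hat R)\|\le1-\eta\tau/4,\qquad\|\psi(\eta R_*)P\|\le1-\gamma .$$
Also, $P$ commutes with $\psi(\eta R_*)$, and
$$\|\psi(\eta\hat R)-\psi(\eta R_*)\|\le2\eta\|\hat R-R_*\|\le\tau .$$
Combining these bounds with (6), we obtain
$$d_{j+1}\le(1-\eta\tau/4)\,d+\rho,\qquad p_{j+1}\le(1-\gamma)\,p+\tau d+\rho. \tag{8}$$

*Step 3: the iterates stay near the path.* Put $\mu=\eta/8$ and $\ell_j=d_j+\mu p_j$. Require $\eta\le1/(128C^2C_1)$, which is equivalent to
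$$2C_1\eta^4\le\mu\gamma/2 .$$
We claim that $\ell_j\le\eta^4$ for all $j$. Initially, $\ell_0\le2C/y_0\le\eta^4$. If $\ell_j\le\eta^4$, then (8) gives
$$\begin{aligned}
\ell_{j+1}&\le\ell_j-\mu\tau d-\mu\gamma p+2\rho\\
&\le\ell_j-\tfrac12\mu\gamma(p+\tau d)+\tfrac12\mu\gamma\tau\eta^4\\
&\le(1-\tfrac12\mu\gamma\tau)\,\ell_j+\tfrac12\mu\gamma\tau\eta^4\ \le\ \eta^4 .
\end{aligned}$$
The last line uses $p+\tau d\ge\tau\ell_j$. This proves the claim, and (a) follows from Step 1 and Lemma 4.4.

*Step 4: convergence.* Since $d_j\le\eta^4$ and $\tau_j\le y_j$, the second inequality in (8) implies
$$p_{j+1}\le(1-\gamma/2)p_j+y_j .$$
As $\theta\le\gamma/4$ and $p_0\le y_0$, induction gives $p_j\le4y_j/\gamma$. By (7),
$$\|F_{j+1}-F_j\|\le5C_1y_j/\gamma\le\eta^{-3}y_j .$$
Summing this geometric series proves (b).

Finally, $p_j\to0$ and $F(iy_j)\to F(0)$, so $R_*(F_\infty-F(0))=0$. By Lemma 4.3(d), $R_*(F_\infty-F_*)=0$. Since $R_*$ and $F_*$ are real, the same equation holds for $\operatorname{Re}F_\infty$. This gain is within $\eta^4$ of $F(0)$, so it is stabilizing. Proposition 3.2(b) now gives (c). ∎

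## 6. Algorithm: Quasi-Newton Iterations with Extrapolation

The quasi-Newton step
$$\mathcal N_y(F)=F-(H_{F,iy}^{uu})^{-1}E_{iy}(F)$$
is simultaneous policy iteration for both players; compare [Hew71]. Because the path is holomorphic, its next point can be predicted accurately from earlier ones. This allows $y$ to decrease much faster.

> **Algorithm 2.** Choose an integer $k\ge1$ and a real stabilizing $F_0$. Put $F_j=F_0$ for $j<0$. For $j=1,\dots,28k^2$:
>
> 1. Set $y_j=\exp(3k-j/(8k))$.
> 2. Set $\hat F_j=\sum_{l=1}^k(-1)^{l+1}\binom kl F_{j-l}$.
> 3. Set $F_j=\mathcal N_{y_j}(\hat F_j)$.
>
> Return $\operatorname{Re}F_{28k^2}$.

### 6.1 Convergence Analysis

**Theorem 6.1.** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $F_0$ be any real stabilizing gain, and let $k\ge c\log\kappa$. Then Algorithm 2 is well defined, and all its gains and their real parts are stabilizing. Its output is within $e^{-k/4}$ of the stationary gain $F(0)$, which is a Nash equilibrium if $F_*$ is. Thus $O(\log^2(\kappa/\varepsilon))$ oracle calls give accuracy $\varepsilon$.*

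*If $F_*$ is nondegenerate, iterating $\mathcal N_0$ from the output converges quadratically to $F_*$ through stabilizing gains. In that case $O(\log^2\kappa+\log\log(1/\varepsilon))$ calls suffice.*

*Proof.* Put $\Lambda=4C^3e^{k/2}$. Since $2>\sqrt e$, we may choose $c$ so that $2^k\ge4\Lambda$.

We first estimate one step. Let $y\ge e^{-k/2}$ and $d=\|F-F(iy)\|\le1/\Lambda$. Then $\tau\ge\frac12e^{-k/2}$, and Lemma 4.4 gives
$$\|H_{F,iy}-H(iy)\|\le C^2(1+y)d^2\le y/2 .$$
Since $\operatorname{Im}R(iy)\succeq yI$, the matrix $H_{F,iy}^{uu}$ has an inverse of norm at most $2/y$. Moreover,
$$\mathcal N_y(F)-F(iy)=-(H_{F,iy}^{uu})^{-1}[0\ I]\big(H_{F,iy}-H(iy)\big)\Pi_{F(iy)} .$$
It follows that
$$\|\mathcal N_y(F)-F(iy)\|\le2C^3d^2/\tau\le\Lambda d^2. \tag{9}$$

The function $\varphi(s)=F(ie^s)$ is holomorphic and bounded by $C$ on $|\operatorname{Im}s|\le1$. Cauchy's estimate gives $\|\varphi^{(k)}\|\le Ck!$ on the real axis. Its $k$th difference with spacing $1/(8k)$ therefore has norm at most $C8^{-k}$.

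We claim that $\|F_j-F(iy_j)\|\le8^{-k}$ for all $j\le28k^2$. For $j\le0$, this follows from $C/y_j\le2^ke^{-3k}\le8^{-k}$. If the claim holds before index $j$, then
$$\|\hat F_j-F(iy_j)\|\le(2^k+C)\,8^{-k}\le2\cdot4^{-k}\le1/\Lambda .$$
By (9), the next error is at most $4\Lambda\,16^{-k}\le8^{-k}$, which proves the claim.

Stability follows from Lemma 4.4. The last value of $y_j$ is $e^{-k/2}$, so the output is within $8^{-k}+Ce^{-k/2}\le e^{-k/4}$ of $F(0)$.

If $R_*$ is invertible, then $F(0)=F_*$ and $\|R_*^{-1}\|\le\kappa$. The proof of (9), at $y=0$, gives $\|\mathcal N_0(F)-F_*\|\le2\kappa C^3d^2$ whenever $d\le1/(4\kappa C^3)$. For large $c$, the output lies in this region. ∎

## 7. Two Consequences

### 7.1 Learning from Real Transitions

Suppose that $M$ and the law of $G_t$ are unknown. A *sample* consists of choosing a real $z$ and observing $z^\top Mz$ and $x^+=Gz$, with a fresh copy $G$ of $G_t$. An arbitrarily small estimation error can destroy a degenerate equilibrium, so the estimated game may have none. The error tolerance in Theorem 5.2 handles this.

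**Corollary 7.1.** *Suppose that $F_*$ is a stabilizing Nash equilibrium and that $\mathbb E\|G\|^4\le\kappa$. Given $\kappa$, a real stabilizing $F_0$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 can be run with*
$$\kappa^{O(1)}(n+m)^7\delta^{-1}\varepsilon^{-2}$$
*samples so that, with probability at least $1-\delta$, it returns a real stabilizing gain within $\varepsilon$ of a Nash equilibrium.*

*Proof.* Put $\nu=n+m$. Take $N$ samples at each coordinate vector of $\mathbb R^\nu$ and at each sum of two distinct coordinate vectors. The observed costs determine $M$. For complex symmetric $X$, let $\hat\Phi(X)$ be the symmetric matrix whose quadratic form at each of these points is the sample mean of $(x^+)^\top Xx^+$.

Each sample mean of $x^+(x^+)^\top$ has mean squared Frobenius error at most $4\kappa/N$. By Markov's inequality and polarization, with probability at least $1-\delta$,
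$$\|\hat\Phi(X)-\Phi(X)\|\le\zeta\|X\|\quad\text{for all such }X,\qquad\zeta=3\nu^{5/2}\sqrt{\kappa/(\delta N)} .$$

Answer oracle queries by using $\hat\Phi$ in (1). At a gain with $w(F)\le C$, we have $\|(I-\mathcal L_F)^{-1}\|\le C$, and $\mathcal L_F$ is perturbed by at most $C\zeta$. Also $\|X_{F,iy}\|\lesssim1+y$. If $C^2\zeta\le\frac12$, the estimated equation is thus uniquely solvable and the oracle error is $\lesssim\zeta(1+y)$.

Take $\eta=\kappa^{-c}$ with $c$ large, and choose $N$ so that $\zeta\le\varepsilon\eta^{20}$. The oracle error is then at most $\eta^8y$ as long as $y\ge\varepsilon\eta^{11}$. The induction in Theorem 5.2 keeps every query in the set $w(F)\le C$.

Stop at the first $j$ with $y_j\le\varepsilon\eta^{11}$ and return $\operatorname{Re}F_j$. Theorem 5.2, applied to this run continued with exact oracles, gives the result. ∎

### 7.2 Open-Loop Equilibria of General-Sum Games

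Let $x_{t+1}=Ax_t+\sum_{a=1}^NB_au_{a,t}$ be deterministic, with $A$ Schur. Player $a$ chooses $u_a\in\ell^2$ to minimize $\sum_tz_t^\top M_az_t$, and we assume that this cost is convex in $u_a$.

Write $z=\mathcal Ox_0+\sum_a\mathcal G_au_a$. The open-loop Nash equilibria are the solutions of $\mathcal G_a^\top M_az=0$ for all $a$. This is a linear system $\mathcal Su+\mathcal Bx_0=0$. Call the game *well posed* if $\mathcal S$ is boundedly invertible.

Form an auxiliary system from $N+1$ copies of the plant. Copy $0$ is driven by $u$, and copy $a$ is driven only through $B_a$, by a new input $\tilde u_a$. Give it the stage cost $2\sum_a(z^{(a)})^\top M_az^{(0)}$.

**Corollary 7.2.** *If the general-sum game is well posed, the auxiliary system has a nondegenerate stationary gain $F_*$. Under $F_*$, the inputs of copy $0$ form the open-loop Nash equilibrium. Algorithm 1, started from $F_0=0$ with sufficiently small $\eta$, converges linearly to $F_*$.*

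*Proof.* In the variables $(u,\tilde u)$, the auxiliary system has
$$T=\begin{pmatrix}0&\mathcal S^\top\\ \mathcal S&0\end{pmatrix},$$
which is invertible. Lemma 4.1 with $\lambda=0$ gives a stationary gain, and (5) shows that it is nondegenerate. Criticality in $\tilde u$ is exactly $\mathcal Su+\mathcal Bx_0^{(0)}=0$. Now apply Theorem 5.2. ∎

No monotonicity or potential structure is required. The corollary does not address feedback equilibria of general-sum games, which gradient play can avoid [MRJS19].

## 8. Concluding Remarks

For zero-sum LQ games, the existence of a stabilizing Nash equilibrium is enough for a natural policy gradient method to find one from every stabilizing pair, provided that gains and stepsizes may be complex.

Three limitations remain. A stabilizing initial pair is needed, although finding one does not involve the cost. The parameters must be chosen from an upper bound on $\kappa$. Finally, the exponents in Theorem 5.2 were chosen to keep the proof short and are too conservative for practical use.
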